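\documentclass{amsproc}

\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Martingales for Heckman-Opdam processes]{Restriction to the diagonal and martingales for Heckman-Opdam processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
R\"osler and Voit constructed martingales for the Heckman-Opdam diffusions of compact type $A$, non-compact type $A$ and non-compact type $BC$ from eigenfunctions which do not depend on the coupling constant $\kappa$. We give a short elementary proof of their result. Restriction to the diagonal turns the generators, acting on the span of the elementary symmetric polynomials, into differential operators in one variable. A single Lyapunov function provides the necessary integrability. The proof covers all $\kappa>0$ and all deterministic starting points, where in type $BC_N$ the two remaining parameters satisfy $p,q>N-1$. For $\kappa=\infty$ it covers the solutions of the limiting ODE which avoid the boundary at positive times. We also correct the formulas for the centered processes of type $A$.
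\end{abstract}

\maketitle

\section{Introduction}

Averaged characteristic polynomials of the classical random matrix ensembles are Hermite, Laguerre or Jacobi polynomials; see \cite{A, DG, FG}. Dynamic versions of this fact were obtained in \cite{KVW, V1} for multivariate Bessel and compact Jacobi processes. R\"osler and Voit \cite{RV} then treated the Heckman-Opdam processes of compact type $A_{N-1}$, non-compact type $A_{N-1}$ and non-compact type $BC_N$. In these three cases put $u_j=e^{ix_j}$, $e^{x_j}$ and $\cosh x_j$ respectively, and let $\widetilde L_\kappa$ be the generator divided by the coupling constant $\kappa$. Their main result is as follows.

\begin{quote}
The span of the elementary symmetric polynomials $e_0(u),\ldots,e_N(u)$ has a basis of eigenfunctions of $\widetilde L_\kappa$ which does not depend on $\kappa\in\,]0,\infty]$. If $f$ belongs to this basis and has the eigenvalue $r$, then $(e^{-rt}f(\widetilde X_t))_{t\ge0}$ is a martingale for the associated process with deterministic start. This determines the expectation of $\prod_j(y-u_j)$ at time $t$. In type $BC_N$, with the two further parameters $p,q$ fixed, this expectation does not depend on $\kappa$.
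\end{quote}

In \cite{RV} this is the content of Corollaries 3.5 and 4.1, Lemma 5.1, Corollary 5.2 and the final formula of Section 5. (All numbers refer to the first arXiv version.) The eigenfunctions are taken there from the theory of Jack polynomials and, in type $BC$, from \cite{V1}, where they are found by It\^o calculus, a three-term recursion and analytic continuation in the parameters. The non-compact cases also require exponential moments. These are derived in \cite[Lemma 2.1]{RV} from estimates for hypergeometric functions and the $L^p$-Schwartz space isomorphism of \cite{NPP}.

In this note we replace these ingredients by two lemmas, each with a proof of a few lines. The idea is to put all variables equal. A linear combination $f$ of $e_0,\ldots,e_N$ is determined by the polynomial $f(y,\ldots,y)$. By the chain rule, the generator acts on this polynomial, up to sign, as
\[
J=(c-y^2)\frac{d^2}{dy^2}+(a+by)\frac{d}{dy}
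\]
with constants $a,b,c$. It thus remains to apply $J$ to monomials. For the integrability we check that the generator, applied to $\cosh(\gamma|x|)$, is bounded above by a multiple of this function. This works for every root system and so recovers \cite[Lemma 2.1]{RV} in full. The precise results are Theorems \ref{thm-compact}, \ref{thm-A} and \ref{thm-BC}. They allow all $\kappa>0$, all deterministic starting points and, in type $BC_N$, all $p,q>N-1$. For $\kappa=\infty$ they apply to the solutions of the limiting ODE which avoid the boundary for $t>0$. Two groups of statements in \cite{RV} on centered configurations need a correction; see Remark \ref{rem-corr}.

The closest earlier work is \cite{V1}. The cancellation of the denominators $u_j-u_l$ used below is Eq.~(3.7) there, and it is also noted there that the second-order part of the generator annihilates the $e_n$. A different reduction to one variable appears in \cite{V2}, where $\prod_j(y-u_j(t))$ is shown to solve an inverse heat equation for $\kappa=\infty$. See \cite{DGH} for an It\^o calculus proof of such an equation for the compact Hermitian Jacobi process, and \cite{AV} for Hua-Pickrell diffusions. Lemma \ref{lem-diag} is a relative of these equations and of the dual Cauchy identity in \cite{M}, but uses neither. Both of our tools are classical: recovering $f$ from its diagonal is polarization (see e.g.~\cite{Ra}), and the moment bound follows the Lyapunov function method of \cite{Kh}. Our contribution is the short proof which they give together.

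Section 2 contains the setting and the two lemmas. They are applied to the compact case of type $A$ in Section 3, to the non-compact case of type $A$ in Section 4, and to the non-compact case of type $BC$ in Section 5.

\section{Heckman-Opdam processes}

Let $R\subset\mathbb R^N$ be a crystallographic root system, which need not be reduced or span $\mathbb R^N$. Let $W$ be its Weyl group, $R_+$ a positive subsystem and $C$ the associated closed chamber. For $\varepsilon\ge0$ and a $W$-invariant function $m:R\to\mathbb R$ consider
\begin{equation}\label{L}
L=\varepsilon\Delta+\sum_{\alpha\in R_+}m_\alpha\coth\Bigl(\frac{\langle\alpha,x\rangle}{2}\Bigr)\partial_\alpha .
\end{equation}
The Heckman-Opdam Laplacian $L_k$ with multiplicity $k$ is the case $\varepsilon=1$, $m=k$. Its renormalization $\frac1\kappa L_k$, which corresponds to the time change $t\mapsto t/\kappa$, is the case $\varepsilon=1/\kappa$, $m=k/\kappa$. We always put $1/\infty=0$. If $f$ is smooth and $W$-invariant, then $\partial_\alpha f$ vanishes on $\alpha^\perp$, and so $Lf$ extends continuously to $\mathbb R^N$. Identities for $Lf$ therefore need only be checked off the walls.

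By an \emph{$L$-process} we mean a continuous $C$-valued process $(X_t)_{t\ge0}$ with deterministic start such that
\[
f(X_t)-\int_0^tLf(X_s)\,ds
\]
is a local martingale in the canonical filtration for each $W$-invariant $f\in C^\infty(\mathbb R^N)$. The radial Heckman-Opdam processes have this property for every starting point in $C$. Indeed, they solve the martingale problem for compactly supported $f$ (see \cite[Section 3.1]{Sch}), and the general case follows by a radial cutoff. We use nothing else about them. By the product rule, for every $r\in\mathbb R$,
\begin{equation}\label{dynkin}
e^{-rt}f(X_t)-\int_0^te^{-rs}(Lf-rf)(X_s)\,ds\quad\text{is a local martingale.}
\end{equation}

For $\varepsilon=0$ the processes of interest are the \emph{frozen} ones. These are the continuous paths in $C$ which, for $t>0$, lie in the interior and solve $\dot x=\sum_{\alpha\in R_+} m_\alpha\coth(\langle\alpha,x\rangle/2)\,\alpha$. They are $L$-processes by the chain rule.

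\begin{lemma}\label{lem-int}
Let $(X_t)_{t\ge0}$ be an $L$-process with start in $x\in C$, and let $\gamma\ge0$.
\begin{enumerate}
\item[\rm(1)] $\mathbb E(e^{\gamma|X_t|})<\infty$ for all $t\ge0$.
\item[\rm(2)] If $f$ is smooth and $W$-invariant, $Lf=rf$ with $r\in\mathbb R$, and $e^{-\gamma|\cdot|}f$ is bounded, then $(e^{-rt}f(X_t))_{t\ge0}$ is a martingale.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi(z)=\cosh(\gamma|z|)$ is smooth and $W$-invariant. We have $\nabla\varphi=\psi z$ and $\Delta\varphi=\gamma^2\varphi+(N-1)\psi$ with $\psi=\gamma\sinh(\gamma|z|)/|z|$, where $0\le\psi\le\gamma^2\varphi$ and $|z|\psi\le\gamma\varphi$. As $0\le s\coth(s/2)\le2+|s|$ for real $s$, it follows that
\begin{equation}\label{lyap}
L\varphi\le K\varphi,\qquad K=\varepsilon N\gamma^2+\sum_{\alpha\in R_+}|m_\alpha|(2\gamma^2+\gamma|\alpha|).
\end{equation}
By \eqref{dynkin}, $e^{-Kt}\varphi(X_t)$ is a nonnegative local supermartingale, and hence a supermartingale. Thus $\mathbb E(\varphi(X_\tau))\le e^{Kt}\varphi(x)$ for all stopping times $\tau\le t$. This gives (1).

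In (2), $M_t=e^{-rt}f(X_t)$ is a local martingale by \eqref{dynkin}. The preceding bound with $2\gamma$ in place of $\gamma$ shows that for each $t$ the variables $M_\tau$, $\tau\le t$, are bounded in $L^2$. They are therefore uniformly integrable, and $M$ is a martingale.
\end{proof}

\begin{remark}\label{rem-frozen}
In the three cases below, a frozen process exists for every interior starting point. In the non-compact cases the ODE is $\dot x=\nabla U(x)$ with $U=2\sum_{\alpha\in R_+} m_\alpha\log\sinh(\langle\alpha,x\rangle/2)$. We will have $m_\alpha+m_{2\alpha}>0$ for all indivisible roots (with $m_{2\alpha}=0$ if $2\alpha\notin R$), so that $U$ tends to $-\infty$ at every boundary point. Since $U$ increases along solutions and \eqref{lyap} bounds $|x(t)|$ on bounded time intervals, solutions stay in a compact part of the interior on such intervals. In the compact case one replaces $\sinh$ by $|\sin|$ and uses that $x_1+\dots+x_N$ is conserved.
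\end{remark}

We turn to the algebraic part. The elementary symmetric polynomials are defined by $\prod_{j=1}^N(y-u_j)=\sum_{n=0}^N(-1)^ne_n(u)y^{N-n}$. Their span $V$ consists of the symmetric polynomials of degree at most one in each variable. For $f\in V$ put
\[
\delta f(y):=f(y,\ldots,y).
\]
As $\delta e_n=\binom Nn y^n$, the map $\delta$ is a linear bijection from $V$ onto the polynomials of degree at most $N$. We reserve the symbol $\partial_j$ for $\partial/\partial u_j$. For constants $\varepsilon,a,b,c$ let
\begin{equation}\label{D}
\mathcal D=\sum_{j=1}^N\Bigl(\varepsilon(u_j^2-c)\,\partial_j^2+\Bigl(a+bu_j+2\sum_{l\ne j}\frac{u_ju_l-c}{u_j-u_l}\Bigr)\partial_j\Bigr).
\end{equation}

\begin{lemma}\label{lem-diag}
The operator $\mathcal D$ maps $V$ into itself, and for $f\in V$,
\[
\delta(\mathcal Df)=J(\delta f)\quad\text{with}\quad J=(c-y^2)\frac{d^2}{dy^2}+(a+by)\frac d{dy}.
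\]
\end{lemma}

\begin{proof}
Clearly $\partial_j^2f=0$. For $j\ne l$ we can write $f=A_0+A_1(u_j+u_l)+A_2u_ju_l$ with $A_0,A_1,A_2$ free of $u_j,u_l$. Hence $\partial_jf-\partial_lf=-(u_j-u_l)\partial_j\partial_lf$. Combining the terms $(j,l)$ and $(l,j)$ in \eqref{D}, we get
\[
\mathcal Df=\sum_j(a+bu_j)\,\partial_jf+\sum_{j,l:\,j\ne l}(c-u_ju_l)\,\partial_j\partial_lf .
\]
This polynomial is symmetric and has degree at most one in each variable. Now put $u=(y,\ldots,y)$. By the chain rule, $\sum_j\partial_jf$ becomes $(\delta f)'$ and $\sum_{j\ne l}\partial_j\partial_lf$ becomes $(\delta f)''$.
\end{proof}

\section{The compact case of type $A_{N-1}$}

For $\kappa\in\,]0,\infty]$ consider
\[
\widetilde L_\kappa=\frac1\kappa\Delta+\sum_{j=1}^N\sum_{l\ne j}\cot\Bigl(\frac{x_j-x_l}2\Bigr)\frac\partial{\partial x_j}
\]
on $C_N=\{x\in\mathbb R^N:x_1\le\dots\le x_N\le x_1+2\pi\}$. Here $\widetilde L_\kappa$-processes and frozen processes are defined as in Section 2, with $C_N$ in place of $C$. The test functions are now invariant under permutations and under translations by those vectors in $2\pi\mathbb Z^N$ whose coordinates sum to zero. The renormalized Heckman-Opdam diffusions on $C_N$ (see \cite{RR, RV}) are such processes, and \eqref{dynkin} remains valid. We write
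\[
\omega=(1,\ldots,1),\qquad \bar x=\frac{x_1+\dots+x_N}N,\qquad x^\circ=x-\bar x\,\omega,
\]
and, for $n=0,\ldots,N$,
\begin{equation}\label{s}
s_n=n\Bigl(N-n+\frac1\kappa\Bigr),\qquad s_n^\circ=s_n-\frac{n^2}{N\kappa}=n(N-n)\Bigl(1+\frac1{N\kappa}\Bigr).
\end{equation}
Functions such as $e^{ix}$ are applied coordinatewise.

\begin{theorem}\label{thm-compact}
Let $\kappa\in\,]0,\infty]$, and let $(\widetilde X_t)_{t\ge0}$ be an $\widetilde L_\kappa$-process with start in $x\in C_N$. For $n=0,\ldots,N$, the functions $e_n(e^{ix})$ and $e_n(e^{ix^\circ})$ are eigenfunctions of $\widetilde L_\kappa$ with the eigenvalues $-s_n$ and $-s_n^\circ$, and
\[
\bigl(e^{s_nt}e_n(e^{i\widetilde X_t})\bigr)_{t\ge0},\qquad \bigl(e^{s_n^\circ t}e_n(e^{i\widetilde X_t^\circ})\bigr)_{t\ge0}
\]
are martingales. In particular, for $t\ge0$ and $y\in\mathbb C$,
\[
\mathbb E\Bigl(\prod_{j=1}^N\bigl(y-e^{i\widetilde X_{t,j}}\bigr)\Bigr)=\sum_{n=0}^N(-1)^ne^{-s_nt}e_n(e^{ix})\,y^{N-n},
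\]
and the same holds with $\widetilde X_t^\circ,x^\circ,s_n^\circ$ in place of $\widetilde X_t,x,s_n$.
\end{theorem}

\begin{proof}
For $u=e^{ix}$ we have
\[
\frac\partial{\partial x_j}=iu_j\partial_j,\qquad \cot\Bigl(\frac{x_j-x_l}2\Bigr)=i\Bigl(1+\frac{2u_l}{u_j-u_l}\Bigr).
\]
Thus $\widetilde L_\kappa=-\mathcal D$ on polynomials in $u$, with
\begin{equation}\label{par-A}
\varepsilon=1/\kappa,\qquad a=c=0,\qquad b=N-1+1/\kappa .
\end{equation}
Here $Jy^n=n(b-n+1)y^n=s_ny^n$, and so $\mathcal De_n=s_ne_n$ by Lemma \ref{lem-diag}.

Next, $e_n(e^{ix})=e^{in\bar x}g(x)$ with $g(x)=e_n(e^{ix^\circ})$. Both $\nabla g$ and the drift of $\widetilde L_\kappa$ are orthogonal to $\nabla\bar x=\omega/N$. Hence
\begin{equation}\label{center}
\widetilde L_\kappa(e^{\zeta\bar x}g)=e^{\zeta\bar x}\Bigl(\widetilde L_\kappa g+\frac{\zeta^2}{N\kappa}\,g\Bigr)\qquad(\zeta\in\mathbb C),
\end{equation}
and $\zeta=in$ gives $\widetilde L_\kappa g=-s_n^\circ g$. By \eqref{dynkin} the two processes are local martingales. They are bounded on bounded time intervals and thus martingales.
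\end{proof}

The long-time limit in \cite[Corollary 3.6]{RV} follows at once.

\begin{corollary}
A frozen process $x(t)$ with start in $x\in C_N$ satisfies
\[
\lim_{t\to\infty}x_j(t)=\bar x+(2j-N-1)\pi/N\qquad(j=1,\ldots,N).
\]
\end{corollary}

\begin{proof}
The path stays in the compact set $\{\eta\in C_N:\bar\eta=\bar x\}$. If $\eta$ is a limit point, then $e_n(e^{i\eta})=0$ for $0<n<N$ by Theorem \ref{thm-compact}. So the $e^{i\eta_j}$ are the $N$ zeros of $y^N+(-1)^Ne^{iN\bar x}$. All gaps $\eta_{j+1}-\eta_j$ therefore equal $2\pi/N$, and $\bar\eta=\bar x$ determines $\eta$.
\end{proof}

\begin{remark}\label{rem-corr}
(1) Corollaries 3.7, 4.2 and 4.3 of \cite{RV} have $s_n+n^2/(N\kappa)$ in place of $s_n^\circ$, and this carries over to Example 3.8 there. That exponent cannot be right, since $e_N(e^{ix^\circ})=e_N(e^{x^\circ})=1$ forces it to vanish for $n=N$. The proof of Corollary 3.7 treats the full process, rather than the centered one, as independent of the center of gravity.

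(2) The formulas for the stationary distributions need only symmetry. Let $Z\in\mathbb T^N$ have a density proportional to $\prod_{j<l}|z_j-z_l|^{2\kappa}$, with $\kappa<\infty$. Rotation invariance gives $\mathbb E(e_n(Z))=0$ for $n\ge1$, and so $\mathbb E(\prod_j(y-Z_j))=y^N$. The corresponding distribution on $\{z_1\cdots z_N=1\}$ is still invariant under multiplication by $e^{2\pi i/N}$, while now $e_N(Z)=1$. The expectation is then $y^N+(-1)^N$. For $\kappa=1$ these are the averaged characteristic polynomials of $U(N)$ and $SU(N)$. The term $(-1)^N$ is missing in \cite[Corollaries 3.11 and 3.14]{RV}.
\end{remark}

\section{The non-compact case of type $A_{N-1}$}

We keep the notation \eqref{s} and consider, for $\kappa\in\,]0,\infty]$,
\[
\widetilde L_\kappa=\frac1\kappa\Delta+\sum_{j=1}^N\sum_{l\ne j}\coth\Bigl(\frac{x_j-x_l}2\Bigr)\frac\partial{\partial x_j}
\]
on $C_N^A=\{x\in\mathbb R^N:x_1\ge\dots\ge x_N\}$. This is \eqref{L} with $\varepsilon=1/\kappa$ and $m=1$.

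\begin{theorem}\label{thm-A}
Let $\kappa\in\,]0,\infty]$, and let $(\widetilde X_t)_{t\ge0}$ be an $\widetilde L_\kappa$-process with start in $x\in C_N^A$. For $n=0,\ldots,N$, the functions $e_n(e^{x})$ and $e_n(e^{x^\circ})$ are eigenfunctions of $\widetilde L_\kappa$ with the eigenvalues $s_n$ and $s_n^\circ$, and
\[
\bigl(e^{-s_nt}e_n(e^{\widetilde X_t})\bigr)_{t\ge0},\qquad \bigl(e^{-s_n^\circ t}e_n(e^{\widetilde X_t^\circ})\bigr)_{t\ge0}
\]
are martingales. In particular, for $t\ge0$ and $y\in\mathbb C$,
\[
\mathbb E\Bigl(\prod_{j=1}^N\bigl(y-e^{\widetilde X_{t,j}}\bigr)\Bigr)=\sum_{n=0}^N(-1)^ne^{s_nt}e_n(e^{x})\,y^{N-n},
\]
and the same holds with $\widetilde X_t^\circ,x^\circ,s_n^\circ$ in place of $\widetilde X_t,x,s_n$.
\end{theorem}

\begin{proof}
For $u=e^x$ we have $\partial/\partial x_j=u_j\partial_j$ and $\coth((x_j-x_l)/2)=1+2u_l/(u_j-u_l)$. Thus $\widetilde L_\kappa=\mathcal D$ with the parameters \eqref{par-A}, and $\mathcal De_n=s_ne_n$ as before. Eq.~\eqref{center} with $g(x)=e_n(e^{x^\circ})$ and $\zeta=n$ gives the second eigenvalue. Now apply Lemma \ref{lem-int}(2).
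\end{proof}

\section{The non-compact case of type $BC_N$}

Let $\xi_1,\ldots,\xi_N$ be the standard basis of $\mathbb R^N$. We take the positive roots $\xi_j$, $2\xi_j$ and $\xi_j\pm\xi_l$ $(j<l)$, with the chamber $C_N^B=\{x\in\mathbb R^N:x_1\ge\dots\ge x_N\ge0\}$. Fix $p,q>N-1$. As in \cite{RV}, the multiplicities of the three kinds of roots are
\[
k=\bigl(\kappa(q-p),\ \kappa(p-N+1)-\tfrac12,\ \kappa\bigr).
\]
The Heckman-Opdam processes of \cite{RV} are those with $k\ge0$, that is, $q\ge p\ge N-1+1/(2\kappa)$. Our proof applies to any $\widetilde L_\kappa$-process without this restriction. Adding the two terms for $\xi_j\pm\xi_l$ in \eqref{L}, we can write $\widetilde L_\kappa=\frac1\kappa L_k$ as
\begin{align}\label{L-BC}
\widetilde L_\kappa={}&\frac1\kappa\sum_{j=1}^N\Bigl(\frac{\partial^2}{\partial x_j^2}-\coth x_j\,\frac\partial{\partial x_j}\Bigr)\\
&+\sum_{j=1}^N\Bigl((q-p)\coth\frac{x_j}2+2(p-N+1)\coth x_j+\sum_{l\ne j}\frac{2\sinh x_j}{\cosh x_j-\cosh x_l}\Bigr)\frac\partial{\partial x_j}.\notag
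\end{align}
This also defines $\widetilde L_\infty$. For $0\le n,l\le N$ put
\[
r_n=n(p+q-n+1),\qquad d_l=\prod_{j=0}^{l-1}(N-j)(q-j),\qquad f_l(x)=\frac1{d_l}\,e_l\Bigl(\frac{\cosh x-1}2\Bigr).
\]
Since $p,q>N-1$, we have $d_l>0$ and $r_0<r_1<\dots<r_N$. Finally let
\[
\pi_l(z)=\prod_{j=0}^{l-1}(z-r_j)\quad(0\le l\le N+1),\qquad H_n=\sum_{l=0}^n\pi_l(r_n)f_l .
\]
None of these objects depends on $\kappa$.

\begin{theorem}\label{thm-BC}
Let $p,q>N-1$ and $\kappa\in\,]0,\infty]$, and let $(\widetilde X_t)_{t\ge0}$ be an $\widetilde L_\kappa$-process with start in $x\in C_N^B$.
\begin{enumerate}
\item[\rm(1)] For $n=0,\ldots,N$ we have $\widetilde L_\kappa H_n=r_nH_n$, and $(e^{-r_nt}H_n(\widetilde X_t))_{t\ge0}$ is a martingale.
\item[\rm(2)] For $t\ge0$ and $y\in\mathbb C$,
\begin{equation}\label{det}
\mathbb E\Bigl(\prod_{j=1}^N(y-\cosh\widetilde X_{t,j})\Bigr)=\sum_{l=0}^N(-2)^ld_l\,(y-1)^{N-l}\sum_{n=0}^l\frac{e^{r_nt}H_n(x)}{\pi_{l+1}'(r_n)} .
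\end{equation}
In particular, this polynomial does not depend on $\kappa$. It equals $\prod_j(y-\cosh x_j(t))$ for every frozen process $x(t)$ with start in $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $u=\cosh x$ we have
\[
\frac\partial{\partial x_j}=\sinh x_j\,\partial_j,\qquad
\frac{\partial^2}{\partial x_j^2}-\coth x_j\,\frac\partial{\partial x_j}=(u_j^2-1)\partial_j^2,
\]
as well as
\[
\sinh x_j\coth\frac{x_j}2=1+u_j,\qquad \frac{\sinh^2x_j}{u_j-u_l}=u_j+\frac{u_ju_l-1}{u_j-u_l}.
\]
Thus \eqref{L-BC} is the operator $\mathcal D$ with $\varepsilon=1/\kappa$, $a=q-p$, $b=p+q$ and $c=1$. In the variable $w=(y-1)/2$,
\[
J=-w(w+1)\frac{d^2}{dw^2}+\bigl(q+(p+q)w\bigr)\frac d{dw},\qquad Jw^l=r_lw^l+l(q-l+1)w^{l-1}.
\]
As a polynomial in $u$, $f_l$ belongs to $V$, and $\delta f_l=w^l/\bigl(l!\,q(q-1)\cdots(q-l+1)\bigr)$. Lemma \ref{lem-diag} therefore gives
\[
\widetilde L_\kappa f_l=r_lf_l+f_{l-1}\qquad(f_{-1}:=0).
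\]
Consequently
\[
(\widetilde L_\kappa-r_n)H_n=\sum_{l=0}^n\bigl(\pi_l(r_n)f_{l-1}-\pi_{l+1}(r_n)f_l\bigr)=-\pi_{n+1}(r_n)f_n=0,
\]
and Lemma \ref{lem-int}(2) completes the proof of (1).

The polynomial $z\mapsto\sum_{l=0}^Nf_l\,\pi_l(z)$ takes the value $H_n$ at $z=r_n$. By Newton's interpolation formula, its coefficients are the divided differences
\[
f_l=\sum_{n=0}^l\frac{H_n}{\pi_{l+1}'(r_n)} .
\]
We insert this into $\prod_j(y-\cosh x_j)=\sum_l(-2)^ld_l\,(y-1)^{N-l}f_l(x)$ and use $\mathbb E(H_n(\widetilde X_t))=e^{r_nt}H_n(x)$. This yields \eqref{det}. The last assertion is the case $\kappa=\infty$.
\end{proof}

Comparing the coefficients of $y^{N-n}$ in \eqref{det} shows that $\mathbb E(e_n(\cosh\widetilde X_t))$ is a linear combination of $e^{r_0t},\ldots,e^{r_nt}$ with coefficients independent of $\kappa$. This is \cite[Corollary 5.2]{RV}. For the starting point $x=0$, which is singled out at the end of \cite{RV}, one simply has $H_n(0)=1$ in \eqref{det}.

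It remains to see that our eigenfunctions are the ones named in \cite[Lemma 5.1]{RV}. Only this identification uses Heckman-Opdam polynomials.

\begin{corollary}
Let $\kappa<\infty$ and $k\ge0$. Then $H_n$ is the normalized Heckman-Opdam polynomial $F_{BC}(\lambda+\rho(k),k;\,\cdot\,)$ for the partition $\lambda=1^n$.
\end{corollary}

\begin{proof}
Call this polynomial $F$. By its construction (see \cite{HS}), $F$ is an eigenfunction of $L_k$ with $F(0)=1$. It is a linear combination of the orbit sums $\sum_{\mu\in W\nu}e^{\langle\mu,x\rangle}$ over the partitions $\nu\le\lambda$ in the dominance order, where the coefficient for $\nu=\lambda$ is nonzero. For $\lambda=1^n$ these partitions are the $1^l$ with $l\le n$, and their orbit sums are $2^le_l(\cosh x)$. Hence $F$ is a linear combination of $H_0,\ldots,H_n$ in which $H_n$ occurs. As the $r_l$ are distinct, $F$ is a multiple of $H_n$, and $H_n(0)=1$ gives $F=H_n$.
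\end{proof}

\end{document}
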